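# Cumulative Weights in Multiwave Labeling: Complexity and Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation studies often collect labels in waves, refit the labeling rule after each wave, and weight each labeled subject by the inverse of its cumulative selection probability. That quantity is not an inclusion probability, because later rules depend on the subject's own label. We determine when the weights are nevertheless valid, for an i.i.d. cohort with a uniform pilot of expected size $n$ followed by Poisson waves.

Suppose the final weight function lies in a given class that either bounds the oversampling odds or is closed under rescaling them. Call the weights valid for a square-integrable score if its weighted mean is root-$n$ accurate under every design, and asymptotically normal with the single-wave variance whenever the weights stabilize. We prove that validity holds **if and only if** the score times the class is Donsker, whatever the number of waves and the labeling fraction. With bounded oversampling, the worst-case finite-sample error is within constant factors of a Rademacher complexity.

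Some restriction on the class is needed: there are Donsker classes for which one wave after the pilot is safe and two are not. As an application, we prove asymptotic normality of the SPI++ estimator with any number of waves, in fixed dimension and for untruncated, convergent labeling rules from a Donsker class.

## 1 Introduction

Gold-standard labels are expensive, and the best subjects to label depend on quantities that only labels can reveal. Multiwave designs handle this by labeling a pilot sample, estimating a labeling rule, labeling more subjects, and repeating. The SPI++ procedure of Chen, Wang, Lumley, Dai and Chen (2025) follows this plan. It fits its rule by flexible regression on covariates and surrogates, and its simulations use up to 35 waves.

SPI++ then analyzes the data as a single Poisson sample. It combines the selection probabilities of all waves into one cumulative probability per subject and weights by the inverse. This is efficient when the rules are fixed in advance. When they are learned, the argument is circular: a subject labeled early helps to train the later rules, and so helps to set its own weight. The theorems of Chen et al. concern a fixed rule and do not cover this step.

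We show that the effect of this feedback is governed by the class in which the final weight function lies.

1. **Worst-case error.** With bounded oversampling, the worst-case error over all designs is comparable to the Rademacher complexity of the class. One adaptive wave is already as harmful as any number (Theorem 2).
2. **Validity.** With bounded oversampling, or for a class closed under rescaling, the Donsker property is necessary and sufficient for validity. A stabilizing multiwave study is then uniformly close to a single-wave study (Theorem 3).
3. **Failure.** Minimizing the estimated variance over a non-Donsker class can cause bias of larger order than the standard error. If selection probabilities may approach one, a second adaptive wave can break a Donsker class. We give the exact rates for Hölder classes (Theorem 4).
4. **SPI++.** Under stated conditions on its rules, SPI++ has the single-wave limit law and a consistent variance estimator for any number of waves (Theorem 5).

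### 1.1 Related Work and Methodological Contributions

Multiwave validation designs were developed by McIsaac and Cook (2015) and Chen and Lumley (2020). The closest theory is that of Kluger and Bates (2026). They prove asymptotic normality for a fixed number of waves, with probabilities bounded away from zero and one and rules that converge in each wave. They use wave-specific weights, which they note differ from those of Chen et al. Their weights need no complexity condition, but can be less efficient (Remark 1).

Pooled propensities also appear in sequential experiments, where each subject is randomized only once. Hahn, Hirano and Karlan (2011) and Li and Owen (2024) treat finitely many batches under rate conditions. Zhang and van der Laan (2025) allow fully sequential updating under a sup-norm entropy condition. The same feedback arises in adaptive multiple importance sampling (Cornuet et al., 2012). In our setting a subject stays eligible until it is labeled. We assume no entropy bound or convergence rate, and we prove a converse.

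The proofs use permanent random numbers (Brewer, Early and Joyce, 1972) and the classical martingale of the uniform empirical process (Shorack and Wellner, 1986). Ting (2022) studies data-dependent thresholds for such numbers, including an empirical process argument for convergent thresholds. Our replay of a design without one subject is related to his recalibration. Comparing adaptive samples with independent ones is also the idea behind the coupling of Haghtalab, Roughgarden and Shetty (2021). Weighted empirical process theory for a single wave is given by Saegusa and Wellner (2013).

### 1.2 Organization of the Paper

Section 2 gives the setup and the finite-sample bounds. Section 3 characterizes validity, and Section 4 shows how it fails. Section 5 treats SPI++, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Cumulative Weighting: Finite-Sample Error

### 2.1 Problem Setup

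Let $Z_i=(W_i,y_i)$, $i\le N$, be i.i.d. with law $P$ and empirical measure $\mathbb P_N$. The vector $W_i$ of covariates and surrogates is always observed. A pilot labels each subject independently with probability $\varepsilon=n/N\le 1/2$, where $n$ is an integer.

In wave $m=1,\dots,M$, each unlabeled subject is selected independently with probability $q_m(W_i)$. The function $q_m$ may depend on all the $W_i$, all earlier selections and labels, and an independent seed. The number $M$ is finite but unrestricted. Put

$$
\rho_m=1-(1-\varepsilon)\prod_{l\le m}(1-q_l),\qquad \hat\rho=\rho_M,\qquad 
\hat{\mathbb P}f=\frac1N\sum_{i=1}^N\frac{R_i\,f(Z_i)}{\hat\rho(W_i)},
$$

where $R_i$ indicates that subject $i$ was labeled. This is the weighting of SPI++. (The factor printed as $(1-\kappa)\pi$ in its formula is read here as $1-\kappa\pi=1-\varepsilon$.)

Write $\operatorname{od}(u)=u/(1-u)$ for the odds. We rescale the weight $1/\hat\rho$ to the unit interval:

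$$
\hat g=\frac{\operatorname{od}(\varepsilon)}{\operatorname{od}(\hat\rho)},\qquad\text{so that}\qquad \frac{\varepsilon}{\hat\rho}=\varepsilon+(1-\varepsilon)\hat g .
$$

Thus $\hat g=1$ means no chance of selection after the pilot, and $\hat g=0$ means certain selection.

Let $\mathcal G$ be a class of $[0,1]$-valued functions of $W$ that contains the constant $1$. A **$\mathcal G$-design** is any design with $\hat g\in\mathcal G$ almost surely. Nothing is required of its individual waves. We use two alternative conditions.

- **(C1) Bounded oversampling.** There is $L<\infty$ such that $g\ge1/L$ for all $g\in\mathcal G$.
- **(C2) Closure under rescaling.** If $g\in\mathcal G$, then $\min(1,2g)\in\mathcal G$.

Condition (C2) says that a rule remains available when its odds are halved, subject to the pilot floor. It permits unbounded oversampling and certain selection. An example is $\{\min(1,v_+)\}$, with $v$ ranging over a linear space that contains the constants.

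Write $\|\cdot\|_{\mathcal U}$ for the supremum of absolute values over a class $\mathcal U$, and $\|\cdot\|_2$ for the $L_2(P)$ norm. With independent random signs $e_i$, define

$$
\mathfrak R_m(\mathcal U)=E\sup_{u\in\mathcal U}\Big|\frac1m\sum_{i=1}^m e_iu(Z_i)\Big| .
$$

Let $\mathcal{FG}=\{fg:f\in\mathcal F,\ g\in\mathcal G\}$. All classes are assumed pointwise measurable.

### 2.2 Method

Give each subject an independent uniform number $U_i$, and declare it labeled by wave $m$ when $U_i\le\rho_m(W_i)$. This reproduces the design, as shown in Appendix A.1. Let $\mathcal T$ be generated by $Z=(Z_i)_{i\le N}$, the seed, the selection history, and the $U_i$ of the labeled subjects. Define

$$
D_i(u)=\frac{1\{U_i\le u\}-u}{1-u}\quad(u<1),\qquad D_i(1)=1 .
$$

With $\hat\rho_i=\hat\rho(W_i)$, the weighting error is

$$
(\hat{\mathbb P}-\mathbb P_N)f=\frac1{N\operatorname{od}(\varepsilon)}\sum_{i=1}^N D_i(\hat\rho_i)\,\hat g(W_i)f(Z_i).\tag{1}
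$$

Imagine completing the study by raising every threshold to a common level $b$. The completed sample is an ordinary Bernoulli sample. The next lemma identifies the adaptive process as a conditional expectation of the completed one.

**Lemma 1.** *The following hold for every design.*

*(a) Let $b_i\in[0,1)$ be $\mathcal T$-measurable. Given $\mathcal T$, the $D_i(b_i)$ are independent, and*
$$E\{D_i(b_i)\mid\mathcal T\}=D_i(\hat\rho_i\wedge b_i).$$

*(b) Fix $b<1$. Let $\tau_i=\hat\rho_i\wedge b$, and let $\tau_i^*\in[0,b]$ be a function of $Z$. Given $Z$, the variables $\Delta_i=D_i(\tau_i)-D_i(\tau_i^*)$ are centered and uncorrelated, and*
$$E(\Delta_i^2\mid Z)\le(1-b)^{-1}E\{|\operatorname{od}(\tau_i)-\operatorname{od}(\tau_i^*)|\mid Z\}.$$

For a class $\mathcal F$ with an integrable envelope, define the worst-case error

$$
\mathcal E_n=\sup_{\mathcal G\text{-designs}}E\|\hat{\mathbb P}-\mathbb P_N\|_{\mathcal F}.
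$$

Let $\mathcal E_n^{(M)}$ be the same supremum over designs with $M$ waves after the pilot. The law $P$ is fixed in these suprema, so a worst-case design may depend on it.

**Theorem 2.**

*(a) For every $\mathcal G$, we have $\mathcal E_n\ge\mathcal E_n^{(1)}\ge\mathfrak R_n(\mathcal{FG})/8$.*

*(b) Under (C1), $\mathcal E_n\le4L\,\mathfrak R_n(\mathcal{FG})$.*

*(c) Under (C2), suppose that $\mathfrak R_m(\mathcal{FG})\le Am^{-\gamma}$ for all $m$, where $0<\gamma\le1/2$. Then*
$$\mathcal E_n\le\Big(4+\frac{12}{1-2^{-\gamma}}\Big)An^{-\gamma}.$$

None of the constants depends on $M$ or $N$. Under (C1), cumulative weighting is therefore consistent uniformly over designs exactly when $\mathcal{FG}$ is Glivenko–Cantelli.

## 3 Validity: A Necessary and Sufficient Condition

Fix $P$ and $\mathcal G$, and let $n\to\infty$ along any sequence of cohort sizes $N(n)\ge2n$. The labeling fraction may vanish.

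Let $F$ be an envelope of $\mathcal F$, with $F=|\psi|$ for a single score $\psi$. A sequence of $\mathcal G$-designs **stabilizes** if there are nonrandom $g^*=g_n^*\in\mathcal G$ such that $\|F(\hat g-g^*)\|_2\to0$ in probability. No rate is imposed, and the individual rules $q_m$ need not converge.

Let $\rho^*$ correspond to $g^*$. The single-wave study with this rule and the same random numbers gives

$$
\mathbb P^*f=\frac1N\sum_{i=1}^N\frac{1\{U_i\le\rho^*(W_i)\}}{\rho^*(W_i)}f(Z_i).
$$

The variance of $\sqrt n\,\mathbb P^*\psi$ is

$$v_n=\varepsilon\operatorname{Var}(\psi)+(1-\varepsilon)P(\psi^2g^*).$$

We write $S_n\approx N(0,v_n)$ when the bounded Lipschitz distance between the two laws tends to zero. Cumulative weighting is **valid for $\psi$** over a family of designs if both of the following hold.

- The quantity $\sqrt n\,E|(\hat{\mathbb P}-\mathbb P_N)\psi|$ is bounded over $n$ and over the family.
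- For every stabilizing sequence in the family, $\sqrt n(\hat{\mathbb P}-P)\psi\approx N(0,v_n)$.

**Theorem 3.** *Assume (C1) or (C2).*

*(a) Suppose that $PF^2<\infty$ and that $\mathcal{FG}$ is $P$-Donsker. Then every stabilizing sequence satisfies*
$$\sqrt n\,\|\hat{\mathbb P}-\mathbb P^*\|_{\mathcal F}\to0\quad\text{in probability}.$$

*(b) For every $\psi\in L_2(P)$, the following are equivalent:*

1. *$\psi\mathcal G$ is $P$-Donsker;*
2. *cumulative weighting is valid for $\psi$ over all $\mathcal G$-designs;*
3. *it is valid for $\psi$ over the $\mathcal G$-designs with one wave after the pilot.*

Part (a) concerns the whole weighted empirical process, so it also serves nonsmooth estimating equations. The implication from 3 to 1 needs neither (C1) nor (C2).

*Remark 1.* For nonrandom rules, any weight $w$ that vanishes on unlabeled subjects and has $E(w\mid Z)=1$ satisfies $E(w^2\mid Z)\ge1/\rho^*$, by the Cauchy–Schwarz inequality. Equality requires $w=R/\rho^*$. Thus $v_n$ is never larger than the variance given by wave-specific weights under the same limiting rules.

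## 4 Failure: Overfitting and Certain Selection

In this section $\varepsilon$ is fixed and $W$ is uniform on $[0,1]^d$. Let $\mathcal G_\alpha$ contain the $[0,1]$-valued functions with Hölder-$\alpha$ norm at most 2. This class is Donsker when $\alpha>d/2$. It satisfies neither (C1) nor (C2).

A natural one-wave design for estimating $Ey$ is the **plug-in design**. It minimizes

$$
\hat V(g)=\frac1n\sum_{i\in\text{pilot}}y_i^2\,g(W_i)
$$

over $\mathcal G_\alpha$, subject to the average of $q_1$ over the unlabeled subjects being at most a fixed $t\in(0,1)$. Up to a constant factor, $\hat V(g)$ is the pilot estimate of the sampling variance.

**Theorem 4.** *Let $\mathcal G=\mathcal G_\alpha$ and $\mathcal F=\{\psi\}$, with $\psi$ bounded.*

*(a) $\mathcal E_n^{(1)}=O(n^{-1/2})$ if $\alpha>d/2$, and $\mathcal E_n^{(1)}=O(n^{-\alpha/d})$ if $\alpha<d/2$.*

*(b) Let $y$ be Bernoulli$(\mu)$ and independent of $W$, with $0<\mu<1$. Under the plug-in design, $E\hat{\mathbb P}y\le\mu-cn^{-\alpha/d}$ for some $c>0$ and all large $n$.*

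*(c) Let $\alpha<d$, and let $E(\psi\mid W)$ be bounded below by a positive constant on some cube. Then*
$$\mathcal E_n^{(2)}\asymp\mathcal E_n\asymp n^{-\alpha/(\alpha+d)}.$$
*The lower bound is attained by the bias of a stabilizing sequence.*

Part (b) shows that failure does not require an adversary. With $d>2\alpha$ useless surrogates, the plug-in design attains the worst one-wave rate. Its estimate is then less accurate, by a polynomial factor, than the pilot mean.

For $d/2<\alpha<d$, parts (a) and (c) show that one adaptive wave gives root-$n$ accuracy while two need not. Hence the structural assumption in Theorem 3 cannot simply be dropped. The design in (c) labels almost the whole cohort and then reacts to the locations of the few remaining subjects.

## 5 SPI++: Inference with Any Number of Waves

Let the labeling budget be $\pi\le\pi_0<1$, and let $\varepsilon=\kappa\pi$ with $\kappa\in(0,1)$ fixed. Each later wave has budget $\pi_w=\pi(1-\kappa)/M$. Both $\pi$ and $M$ may vary with $n$.

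In wave $m$, SPI++ fits an uncertainty score $\sigma_m$. We assume that it belongs to a fixed class $\mathcal H$ of functions with values in $[\underline\sigma,1]$, where $\underline\sigma>0$. The rule is

$$
q_m=t_m\sigma_m,\qquad t_m=\frac{\pi_w}{\max(A_m,a_0)},\qquad A_m=\frac1N\sum_{i\text{ unlabeled}}\sigma_m(W_i),
$$

where $a_0=\underline\sigma(1-\pi_0)/2$. This is the budget calibration of Chen et al., with a safeguard $a_0$ that is inactive with probability tending to one. The estimator is

$$\hat\beta=\hat\beta_{\mathcal V}-\hat\Gamma(\hat\theta_{\mathcal V}-\hat\theta_{\mathcal F}).$$

Here $\hat\beta_{\mathcal V}$ and $\hat\theta_{\mathcal V}$ solve the label and surrogate estimating equations under $\hat{\mathbb P}$, and $\hat\theta_{\mathcal F}$ solves the surrogate equations under $\mathbb P_N$. Let $\psi$ and $\eta$ be the full-data influence functions of $\beta$ and $\theta$. We assume the following.

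- **(A1)** The dimensions are fixed. The estimating functions are square integrable at the true parameters. They are continuously differentiable nearby, with a square-integrable bound on the derivatives. The expected Jacobians are nonsingular, and the three estimators are consistent roots.
- **(A2)** The class $f\mathcal H$ is Donsker for $f=1$ and for each coordinate $f$ of $\psi$ and $\eta$.
- **(A3)** There are nonrandom $\sigma_m^*\in\mathcal H$ with $M^{-1}\sum_mE\,P|\sigma_m-\sigma_m^*|\to0$. There are bounded nonrandom matrices $\Gamma_n$ with $\hat\Gamma-\Gamma_n\to0$ in probability.
- **(A4)** $\pi_w\le a_0/2$, so that no selection probability is truncated at one.

Define $\rho_m^*$ recursively from the rules $q_m^*=t_m^*\sigma_m^*$, where $t_m^*=\pi_w/P\{(1-\rho_{m-1}^*)\sigma_m^*\}$. Put $\rho^*=\rho_M^*$.

**Theorem 5.** *Under (A1)–(A4), $\sqrt n(\hat\beta-\beta_0)\approx N(0,\Sigma_n)$, where*

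$$
\Sigma_n=\varepsilon P\Big\{\psi\psi^{\mathsf T}+\frac{1-\rho^*}{\rho^*}(\psi-\Gamma_n\eta)(\psi-\Gamma_n\eta)^{\mathsf T}\Big\}.
$$

*Replacing $P,\rho^*,\Gamma_n,\psi,\eta$ by $\hat{\mathbb P},\hat\rho,\hat\Gamma$ and the plug-in influence functions gives an estimator with $\hat\Sigma-\Sigma_n\to0$ in probability.*

*Remark 2.* Let $\mathcal H$ be a Lipschitz transformation of a ball in a separable reproducing kernel Hilbert space with a bounded kernel $k$. Then (A2) holds for all square-integrable $\psi$ and $\eta$. Indeed, the Hilbert space central limit theorem applies to $f(Z)k(W,\cdot)$, and Lipschitz transformations preserve the Donsker property (Appendix A.5). This covers norm-constrained support vector regression with a clipped link. On an unbounded domain, such a ball need not have finite sup-norm covering numbers.

## 6 Discussion

Under (C1) or (C2), the safety of cumulative weights depends on how rich the final weight function can be. It does not depend on how often the rule is updated. Regularization therefore has a second role in surrogate-powered inference: besides controlling the augmentation matrix, it is needed to control the labeling rule.

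The results have limits. They assume an i.i.d. cohort and Poisson waves, and normality requires stabilization. For general classes that satisfy neither structural condition, we have the lower bound of Theorem 2 but no characterization. Theorem 5 does not cover a growing number of surrogates or per-wave probabilities truncated at one.

## Appendix A: Proofs

We use symmetrization, the contraction principle and Sudakov's inequality in their standard forms (Ledoux and Talagrand, 1991). Put

$$\omega(\mathcal U)=\limsup_{m}\sqrt m\,\mathfrak R_m(\mathcal U),\qquad \mathcal U_\delta=\{u-u':u,u'\in\mathcal U,\ \|u-u'\|_2<\delta\}.$$

We also use two published facts.

**(F1)** A class $\mathcal U$ with a square-integrable envelope is Donsker if and only if it is totally bounded in $L_2(P)$ and $\omega(\mathcal U_\delta)\to0$ as $\delta\to0$. In that case $\omega(\mathcal U)<\infty$ (VW, Section 2.3).

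**(F2)** Let $S=\sup_s\sum_iX_{i,s}$, where the processes $X_i$ are independent and centered. Then $\operatorname{Var}S\le\sum_iE\sup_sX_{i,s}^2$. Also $\operatorname{Var}S\le E\sup_s\sum_iX_{i,s}^2+\sup_s\sum_iEX_{i,s}^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 11.1).

### A.1 Proof of Lemma 1

Let $\mathcal T_m$ be the version of $\mathcal T$ after wave $m$. We claim that, given $\mathcal T_m$, the numbers of the unlabeled subjects are independent and uniform on $(\rho_m(W_i),1)$. This holds after the pilot. It passes to the next wave because $\rho_{m+1}$ is $\mathcal T_m$-measurable, and that wave reveals only the numbers below the new thresholds. In particular, selections are conditionally independent with probability $(\rho_{m+1}-\rho_m)/(1-\rho_m)=q_{m+1}$, as the design requires.

(a) If $b_i\le\hat\rho_i$, then $D_i(b_i)$ is $\mathcal T$-measurable. If $b_i>\hat\rho_i$ and subject $i$ is labeled, both sides equal one. In the remaining case,

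$$E\{D_i(b_i)\mid\mathcal T\}=1-\frac{\Pr(U_i>b_i\mid\mathcal T)}{1-b_i}=1-\frac1{1-\hat\rho_i}=D_i(\hat\rho_i).$$

(b) Condition on $Z$ throughout. Centering follows from (a). For $i\ne j$, part (a) gives

$$E D_i(\tau_i)D_j(\tau_j)=ED_i(b)D_j(b)=0,\qquad ED_i(\tau_i)D_j(\tau_j^*)=ED_i(b)D_j(\tau_j^*)=0 .$$

Also $ED_i(\tau_i^*)D_j(\tau_j^*)=0$, so the $\Delta_i$ are uncorrelated.

Now replay the design without ever selecting subject $i$, stopping if its threshold reaches $b$. Let $\tau_i'$ be its last threshold, capped at $b$. This variable is independent of $U_i$. The two runs have the same thresholds up to and including the first wave in which the threshold of $i$ reaches $U_i$.

It follows that $U_i\le\tau_i'$ implies $U_i\le\tau_i$, and that $U_i>\tau_i'$ implies $\tau_i=\tau_i'$. Hence $D_i(\tau_i)=D_i(\tau_i')$ always, and $\tau_i=\tau_i'$ when $U_i>b$. Since $ED_i(u)D_i(v)=\operatorname{od}(u\wedge v)$ for constants $u,v<1$,

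$$
E\Delta_i^2=E|\operatorname{od}(\tau_i')-\operatorname{od}(\tau_i^*)|=\frac{E\big[|\operatorname{od}(\tau_i)-\operatorname{od}(\tau_i^*)|\,1\{U_i>b\}\big]}{1-b}.\qquad\square
$$

### A.2 Proof of Theorem 2

**Bernoulli subsamples.** For a class $\mathcal U$ with an integrable envelope, let

$$\Phi(b)=E\sup_{u\in\mathcal U}\Big|\sum_{i=1}^Ne_i1\{U_i\le b\}u(Z_i)\Big|.$$

Then $\Phi(b)=E(\nu\mathfrak R_\nu)$ with $\nu\sim\mathrm{Bin}(N,b)$. By Jensen's inequality, $m\mathfrak R_m$ is nondecreasing and $\mathfrak R_m$ is nonincreasing. Therefore

$$(\nu\wedge n)\mathfrak R_n\le\nu\mathfrak R_\nu\le(\nu+n)\mathfrak R_n.$$

For $b=\varepsilon$ we have $E(\nu/n)^2\le2$. Since $\min(1,x)\ge x-x^2/4$, we obtain

$$\Phi(\varepsilon)\ge\tfrac12n\mathfrak R_n(\mathcal U),\qquad \Phi(b)\le2Nb\,\mathfrak R_n(\mathcal U)\quad(b\ge\varepsilon).\tag{2}$$

**(a)** Let $B_i=1\{U_i\le\varepsilon\}$. Any $g\in\mathcal G$ can be reached in one wave. Choose $f$ and $\hat g$ as functions of the pilot data, meaning the $B_i$ and those $Z_i$ with $B_i=1$.

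For $\varepsilon\le u<1$ we have $E\{D_i(u)\mid B_i=0\}=-\operatorname{od}(\varepsilon)$, and terms of (1) with $\hat\rho_i=1$ vanish. So the conditional mean of (1) given the pilot data is $X(f\hat g)$, where

$$X(u)=\frac1n\sum_{i=1}^N\{(1-\varepsilon)B_iu(Z_i)-\varepsilon(1-B_i)Pu\}.$$

The summands are i.i.d. and centered. Insert random signs, at the cost of a factor 2, and average out the signs of the terms with $B_i=0$. By (2), for every class $\mathcal U$,

$$E\|X\|_{\mathcal U}\ge\frac{1-\varepsilon}{2n}\Phi(\varepsilon)\ge\frac{\mathfrak R_n(\mathcal U)}8.\tag{3}$$

Choosing $(f,\hat g)$ to nearly maximize $|X(fg)|$ proves (a).

**(b)** For $\varepsilon\le b<1$, define

$$H_b(u)=\frac1{N\operatorname{od}(\varepsilon)}\sum_iD_i(\hat\rho_i\wedge b)\,u(Z_i).$$

By Lemma 1(a) and Jensen's inequality, replacing $D_i(\hat\rho_i\wedge b)$ by $D_i(b)$ can only increase $E\|H_b\|_{\mathcal U}$. Given $Z$, we may then symmetrize either $1\{U_i\le b\}$ or $1\{U_i>b\}$. With (2), this gives

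$$
E\|H_b\|_{\mathcal U}\le\frac{2\Phi(b\wedge(1-b))}{N\operatorname{od}(\varepsilon)(1-b)}\le4\,\frac{\operatorname{od}(b)}{\operatorname{od}(\varepsilon)}\,\mathfrak R_n(\mathcal U).\tag{4}
$$

Under (C1), choose $b$ with $\operatorname{od}(b)=L\operatorname{od}(\varepsilon)$. Then $\hat\rho\le b$, so (1) equals $H_b(f\hat g)$, and (b) follows.

**(c)** Define $b_k$ by $\operatorname{od}(b_k)=2^k\operatorname{od}(\varepsilon)$, and write $H_k$ for $H_{b_k}$. Subject $i$ contributes to $H_{k+1}-H_k$ only if $\hat g(W_i)<2^{-k}$. At such a point $\hat g=2^{-k}\hat g_k$, where $\hat g_k=\min(1,2^k\hat g)$ belongs to $\mathcal G$ by (C2). Thus, for every $K\ge0$,

$$(\hat{\mathbb P}-\mathbb P_N)f=H_K(f\hat g)+\sum_{k\ge K}2^{-k}(H_{k+1}-H_k)(f\hat g_k).\tag{5}$$

Only finitely many terms are nonzero. By the first bound in (4), the expected supremum of the series is at most

$$3\sum_{k\ge K}2^{-k}E\|H_k\|_{\mathcal{FG}}\le6\sum_{k\ge K}\frac{\Phi(b_k\wedge(1-b_k))}{Nb_k}.$$

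Concavity gives $\Phi(b)\le A(Nb)^{1-\gamma}$. If $b_k\le1/2$, then $b_k\ge\operatorname{od}(b_k)/2$. If $b_k>1/2$, then $(1-b_k)^{1-\gamma}\le\operatorname{od}(b_k)^{-\gamma}$. In both cases the $k$th fraction is at most $2A\{N\operatorname{od}(b_k)\}^{-\gamma}\le2A(2^kn)^{-\gamma}$. The series in (5) therefore has expected supremum at most

$$\frac{12A\,n^{-\gamma}\,2^{-K\gamma}}{1-2^{-\gamma}}.\tag{6}$$

Take $K=0$ and bound $H_0$ by (4). $\square$

### A.3 Proof of Theorem 3

**Part (a).** Let $\mathcal U=\mathcal{FG}$. The study with rule $g^*$ is itself a $\mathcal G$-design; denote its processes by $H_k^*$.

Under (C1), the two weighting errors equal $H_K(f\hat g)$ and $H_K^*(fg^*)$ once $2^K\ge L$. Under (C2), (F1) and (6) show that they do so up to remainders of expected supremum $O(2^{-K/2}n^{-1/2})$. It therefore suffices to treat, for fixed $K$,

$$H_K\{f(\hat g-g^*)\}+(H_K-H_K^*)(fg^*).$$

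By (4), both $E\|H_K\|_{\mathcal U_\delta}$ and $E\|H_K^*\|_{\mathcal U_\delta}$ are at most $2^{K+2}\mathfrak R_n(\mathcal U_\delta)$. By (F1) and stabilization, the first term is $o_P(n^{-1/2})$ uniformly in $f$. By the same bound and total boundedness, it suffices to treat the second term at each fixed $u=fg\in\mathcal U$.

We have $\operatorname{od}(\hat\rho\wedge b_K)=\operatorname{od}(\varepsilon)/\max(\hat g,2^{-K})$ and $(1-b_K)^{-1}\le2^{K+1}$. Lemma 1(b) gives

$$nE\{(H_K-H_K^*)u\}^2\le2\cdot8^K\,E\,\mathbb P_N(f^2|\hat g-g^*|).$$

For every $\ell>0$, symmetrization and contraction bound the last expectation by

$$\ell\{E\,P|f(\hat g-g^*)|+8\mathfrak R_N(\mathcal U)\}+Pf^21\{|f|>\ell\}.$$

Letting $n\to\infty$ and then $\ell\to\infty$ proves (a).

**Part (b): 1 implies 2.** The root-$n$ bound follows from Theorem 2 and (F1). The variable $S^*=\sqrt n(\mathbb P^*-P)\psi$ is a centered i.i.d. sum with variance $v_n\le P\psi^2$. Since $\rho^*\ge\varepsilon$, its Lindeberg sum at level $s$, before centering, is at most $P\psi^21\{|\psi|>s\sqrt n\}\to0$. Thus $S^*\approx N(0,v_n)$, and part (a) applies. Clearly 2 implies 3.

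**Part (b): 3 implies 1.** Let $\mathcal U=\psi\mathcal G$. We verify (F1) in three steps.

*Step 1: compactness.* Theorem 2(a) gives $\omega(\mathcal U)<\infty$. Consider a $\delta$-separated subset of $\mathcal U$ of size $J$. The multivariate central limit theorem, Fatou's lemma and Sudakov's inequality give $c\delta\sqrt{\log J}\le\omega(\mathcal U)$. So the closure $\bar{\mathcal U}$ is compact in $L_2(P)$.

*Step 2: local oscillations vanish.* For $v\in\bar{\mathcal U}$, let $\mathcal B(v,r)=\{u\in\mathcal U:\|u-v\|_2<r\}$. Let $\mathcal A(v,r)$ be the set of differences of its members. We claim that $\omega(\mathcal A(v,r))\to0$ as $r\to0$.

Suppose not. Then, along a subsequence, there are $r_n\to0$ and $\zeta>0$ with $\sqrt n\,\mathfrak R_n(\mathcal A(v,r_n))\ge\zeta$. Fix $\psi g^*\in\mathcal B(v,r_n)$ and define

$$T^\pm=\sup_{u\in\mathcal B(v,r_n)}\pm\sqrt n\,X(u-\psi g^*)\ge0 .$$

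By (3), $E(T^++T^-)\ge\zeta/8$. Along a further subsequence, one of the two has mean at least $\zeta/16$. Suppose it is $T=T^+$; the other case is symmetric. By (F2), $\operatorname{Var}T\le2P\psi^2$. The Paley–Zygmund inequality then shows that $\Pr(T\ge\zeta/32)$ is bounded away from zero.

Choose $\hat g$ from the pilot data so that $\psi\hat g\in\mathcal B(v,r_n)$ attains $T$ within $1/n$. Off the subsequence, take $\hat g=g^*=1$. These one-wave designs stabilize.

Given the pilot data, $\sqrt n(\hat{\mathbb P}-\mathbb P^*)\psi$ is a sum of independent terms with mean $\sqrt n\,X\{\psi(\hat g-g^*)\}$. For constants $\rho,\rho'\in[\varepsilon,1]$ with rescaled weights $g,g'$,

$$E\Big(\frac{1\{U\le\rho\}}\rho-\frac{1\{U\le\rho'\}}{\rho'}\Big)^2=\Big|\frac1\rho-\frac1{\rho'}\Big|=\frac{|g-g'|}{\operatorname{od}(\varepsilon)}.\tag{7}$$

Conditioning on $U>\varepsilon$ multiplies this by at most $(1-\varepsilon)^{-1}$. The conditional variance of the sum is therefore at most $P(\psi^2|\hat g-g^*|)\le2r_n\|\psi\|_2$. Hence

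$$\sqrt n(\hat{\mathbb P}-P)\psi=S^*+T+o_P(1).$$

The sequence $S^*$ is tight, and $E\arctan S^*\to0$. Since $T$ is nonnegative and exceeds $\zeta/32$ with probability bounded below, $\liminf E\arctan(S^*+T)>0$. This contradicts approximation by a centered normal law and proves the claim.

*Step 3: from local to uniform.* Fix $\zeta>0$. By compactness and Step 2, finitely many sets $\mathcal B(v_l,r_l/2)$, $l\le J$, cover $\mathcal U$, with $\omega(\mathcal A(v_l,r_l))\le\zeta$. For $\delta<\min_lr_l/2$, the class $\mathcal U_\delta$ is the union of the $J$ symmetric classes $\mathcal U_\delta\cap\mathcal A(v_l,r_l)$.

Let $S_l$ be the supremum of $n^{-1/2}\sum_{i\le n}e_iu(Z_i)$ over the $l$th class. Every $u\in\mathcal U_\delta$ satisfies

$$u^2\le\min(u^2,\ell^2)+\psi^21\{|\psi|>\ell\}.$$

Since $\mathfrak R_n(\mathcal U)\to0$, symmetrization and contraction give $E\sup_{\mathcal U_\delta}\mathbb P_nu^2\le\delta^2+o(1)$. By (F2), $\operatorname{Var}S_l\le2\delta^2+o(1)$. Therefore

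$$\omega(\mathcal U_\delta)=\limsup_nE\max_lS_l\le\zeta+\delta\sqrt{2J}.$$

Let $\delta\to0$ and then $\zeta\to0$. By (F1), $\mathcal U$ is Donsker. $\square$

### A.4 Proof of Theorem 4

The class $\mathcal G_\alpha$ has sup-norm $\delta$-nets of size $\exp(C\delta^{-d/\alpha})$ (VW, Theorem 2.7.1).

For the lower bounds, divide the unit cube into $k^d$ equal cells. Let $\phi$ be a nonzero smooth $[0,1]$-valued function supported inside the unit cube, and let $\phi_j$ be its rescaled copy in cell $j$. Put $h=c_0k^{-\alpha}$. For small $c_0$, every function $h\sum_j\chi_j\phi_j$ with $\chi_j\in\{0,1\}$ has Hölder norm at most 1.

**(a)** Given $Z$, the seed and the pilot, the error has mean $n^{-1}\sum_i(B_i-\varepsilon)\psi(Z_i)\hat g(W_i)$ and variance at most $\mathbb P_N\psi^2/n$. By (4) with $b=\varepsilon$,

$$\mathcal E_n^{(1)}\le4\mathfrak R_n(\psi\mathcal G_\alpha)+\|\psi\|_2/\sqrt n .$$

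Dudley's entropy bound gives

$$\mathfrak R_n(\psi\mathcal G_\alpha)\le C\inf_{0<\delta<1}\Big\{\delta+n^{-1/2}\int_\delta^2s^{-d/(2\alpha)}\,ds\Big\},$$

which yields both rates.

**(b)** For one wave,

$$g=\frac{\varepsilon(1-q_1)}{\varepsilon+(1-\varepsilon)q_1},$$

a convex decreasing function of $q_1$. Let $g_0$ be its value at $q_1=t$. The budget constraint and Jensen's inequality give $\sum_i(1-B_i)\hat g(W_i)\ge g_0\sum_i(1-B_i)$.

Given all the $W_i$ and the pilot data, $(\hat{\mathbb P}-\mathbb P_N)y$ has mean

$$(1-\varepsilon)\hat V(\hat g)-\frac{\varepsilon\mu}n\sum_i(1-B_i)\hat g(W_i).$$

Since $E\hat V(g_0)=\mu g_0$, it follows that

$$E\hat{\mathbb P}y-\mu\le-(1-\varepsilon)\,E\{\hat V(g_0)-\hat V(\hat g)\}.$$

In words, any apparent variance reduction becomes downward bias.

Take $k=\lceil N^{1/d}\rceil$. Let $\chi_j=1$ when cell $j$ contains no unlabeled subject, and $\chi_j=0$ otherwise. The function $g=g_0-h\sum_j\chi_j\phi_j$ equals $g_0$ at every unlabeled subject, so it is feasible for large $n$. Moreover,

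$$E\{\hat V(g_0)-\hat V(g)\}=h\mu\{1-(1-\varepsilon)k^{-d}\}^{N-1}\int\phi\ \ge\ cn^{-\alpha/d}.$$

The minimizer $\hat g$ does at least as well, which proves (b).

**(c), lower bound.** Take $k=\lceil N^{1/(\alpha+d)}\rceil$. The first wave raises every threshold to the level $b$ whose rescaled weight is $h$. Then $1-b\le Ch$, so $N(1-b)k^{-d}$ is bounded.

Let $j$ range over the cells inside the cube on which $E(\psi\mid W)$ is bounded below. Let $\chi_j$ indicate that cell $j$ now contains no unlabeled subject. The second wave sets

$$\hat g=h\Big(1-\sum_j\phi_j\Big)+h\sum_j\chi_j\phi_j .$$

This function belongs to $\mathcal G_\alpha$ and lies in $[0,h]$. So the wave is feasible, and the designs stabilize at $g^*=0$.

By Lemma 1(a), applied after the first wave, we may replace $D_i(\hat\rho_i)$ by $D_i(b)$ in the expectation of (1). The nonrandom part of $\hat g$ then contributes zero. When $\chi_j=1$, every subject in cell $j$ has $D_i(b)=1$. Hence

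$$E(\hat{\mathbb P}-\mathbb P_N)\psi=\frac{hb}{\operatorname{od}(\varepsilon)}\{1-(1-b)k^{-d}\}^{N-1}\sum_jP(\psi\phi_j)\ \ge\ c\,n^{-\alpha/(\alpha+d)}.$$

**(c), upper bound.** Let $\rho_g$ correspond to $g$, and put $f_g=\psi\,(1\{U\le\rho_g\}/\rho_g-1)$. These functions of $(Z,U)$ are uniformly bounded and centered. The error of every design is at most $\sup_g|\mathbb P_Nf_g|$.

If $\|g-g'\|_\infty\le\delta$, then $E(f_g-f_{g'})^2\le C\delta$ by (7). Also

$$|f_g-f_{g'}|\le C\delta+C\,1\{|U-\rho_{g'}(W)|\le C\delta\}.$$

Chain through sup-norm nets of mesh $2^{-j}$, $0\le j\le J$. Apply Bernstein's maximal inequality to the links at each level, and to the displayed indicators at the last level. This gives

$$E\sup_g|\mathbb P_Nf_g|\le C2^{-J}+C\sum_{j\le J}\Big\{\Big(\frac{2^{j(d/\alpha-1)}}N\Big)^{1/2}+\frac{2^{jd/\alpha}}N\Big\}.$$

Since $\alpha<d$, the last terms dominate. Choosing $2^{-J}\asymp N^{-\alpha/(\alpha+d)}$ completes the proof. $\square$

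### A.5 Proof of Theorem 5

The number of labels is at most $N\pi$ plus a martingale of variance at most $N\pi$. With probability tending to one, the labeled fraction thus stays below $(1+\pi_0)/2$, and then $A_m\ge a_0$ for all $m$. This justifies the statement about the safeguard.

By induction $P\rho_m^*=\varepsilon+m\pi_w\le\pi_0$. Hence $A_m^*:=P\{(1-\rho_{m-1}^*)\sigma_m^*\}\ge2a_0$. Both $t_m$ and $t_m^*$ are at most $\pi_w/a_0\le1/2$.

*Step 1: one class contains all the weights.* Put $\varphi(t,\sigma)=-t^{-1}\log(1-t\sigma)$. It extends smoothly to $[0,1/2]\times[0,1]$, with values in $[0,2]$. Direct calculation gives

$$\hat g=\Big(1+\frac{e^{\varepsilon\lambda}-1}{\varepsilon}\Big)^{-1},\qquad\lambda=\sum_m\frac{t_m}\varepsilon\,\varphi(t_m,\sigma_m),\qquad\sum_m\frac{t_m}\varepsilon\le\Lambda:=\frac1{\kappa a_0}.$$

So $\lambda$ lies in $\Lambda$ times the convex hull of $\{0\}\cup\varphi([0,1/2],\mathcal H)$. The map $(\varepsilon,\lambda)\mapsto\hat g$ extends to a smooth positive function on $[0,1/2]\times[0,2\Lambda]$.

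Let $\mathcal G$ contain the functions obtained from all such $\varepsilon$ and $\lambda$. It does not depend on $n$ or $M$, it contains $\hat g$ and $g^*$, and it satisfies (C1).

Convex hulls of Donsker classes are Donsker. So are square-integrable pointwise Lipschitz functions of finitely many Donsker classes with bounded means (VW, Theorems 2.10.3 and 2.10.6). For fixed $f$, the function $f\varphi(t,\sigma)$ is Lipschitz in $(ft,f\sigma)$, and $fg$ is Lipschitz in $(f\varepsilon,f\lambda)$. Thus $f\mathcal G$ is Donsker for every $f$ in (A2).

*Step 2: the design stabilizes.* Let $\operatorname{od}(b)=L\operatorname{od}(\varepsilon)$. All thresholds are at most $b$, and $(1-b)^{-1}\le1+L$. Put $d_m=E\mathbb P_N|\rho_m-\rho_m^*|$ and $r_m=E\mathbb P_N|\sigma_m-\sigma_m^*|$. Since $\mathcal H$ is Donsker, symmetrization, contraction and (A3) give $M^{-1}\sum_mr_m\to0$.

Write

$$A_m=\frac1N\sum_i\{1-D_i(\rho_{m-1}(W_i))\}\{1-\rho_{m-1}(W_i)\}\sigma_m(W_i).$$

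Replacing the last two factors by their starred versions costs at most $C(d_{m-1}+r_m)$ in mean. By Lemma 1(b) with $\tau_i^*=0$, the $D_i(\rho_{m-1}(W_i))$ are centered and uncorrelated given $Z$, and they are bounded. Hence

$$E|A_m-A_m^*|\le C(d_{m-1}+r_m+N^{-1/2}).$$

We also have $|t_m-t_m^*|\le\pi_wa_0^{-2}|A_m-A_m^*|$ and $|\rho_m-\rho_m^*|\le|\rho_{m-1}-\rho_{m-1}^*|+|q_m-q_m^*|$. Therefore

$$d_m\le(1+C\pi_w)d_{m-1}+C\pi_w(r_m+N^{-1/2}),\qquad d_0=0.$$

As $M\pi_w\le\pi=\varepsilon/\kappa$, iteration gives $d_M/\varepsilon\to0$. Since $|\hat g-g^*|\le2|\hat\rho-\rho^*|/\varepsilon$, we obtain $E\mathbb P_N|\hat g-g^*|\to0$. Because $\mathcal G$ is Donsker, the same holds with $P$ in place of $\mathbb P_N$. By truncation, the designs stabilize for every square-integrable score.

*Step 3: linearization.* For integrable $f$,

$$\hat{\mathbb P}|f|\le\frac1n\sum_i1\{U_i\le b\}|f(Z_i)|,$$

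and the right side has mean at most $L\,P|f|$. Apply Theorem 2(b) to the class $f\mathcal G$ for bounded $f$, and then truncate. This gives

$$\sup_{g\in\mathcal G}|(\hat{\mathbb P}-P)(fg)|\to0\quad\text{in probability, for every }f\in L_1(P).\tag{8}$$

Apply (8), with $g=1$, to the derivatives of the estimating functions and to their local moduli of continuity. The weighted Jacobians then converge uniformly on shrinking neighborhoods of the true parameters. Taylor expansion and Theorem 3(a) give

$$\hat\beta-\beta_0=\mathbb P^*(\psi-\Gamma_n\eta)+\mathbb P_N\Gamma_n\eta+o_P(n^{-1/2}).$$

The leading term is an i.i.d. average with covariance $\Sigma_n/n$. The Lindeberg bound of Appendix A.3 proves the normal approximation.

Finally, $\varepsilon(1-\hat\rho)/\hat\rho=(1-\varepsilon)\hat g$ is bounded. By (A1) and (8), the plug-in influence functions converge in $L_2(\hat{\mathbb P})$. Applying (8) to products of coordinates of $\psi$ and $\eta$, and then using Step 2, gives $\hat\Sigma-\Sigma_n\to0$ in probability. $\square$
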